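# A tail threshold for the asymptotic normality of cross-validated kernel estimators of count regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study additive and multiplicative semiparametric estimators of a regression function on $\mathbb N^d$. They combine a parametric start with a discrete kernel of bounded window, and the bandwidths are chosen by least squares cross-validation. The covariate may take infinitely many values. We assume that the correction of the start varies along every coordinate, and that $d\le2$ or the ratios between bandwidths are kept bounded. Under a growth condition, the estimators are root-$n$ normal and correctly centred whenever an explicit index $\kappa_n$ of the design is $o(\sqrt n)$. For one covariate and the triangular kernel with arm one, this condition is also necessary for normality in all models with bounded variances and increments, whatever the design. For the same kernel, regular designs and errors, and a correction that levels off at infinity when $d\ge2$, we find the exact order of the bandwidth. Centred normality then holds if and only if $o(\sqrt n)$ covariate values have probability at least $1/n$. In this setting a finite moment of order $d$ suffices, and no lower order does.

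**Keywords:** Discrete associated kernel; Semiparametric count regression; Cross-validation; Occupancy counts; Model diagnostics

## 1 Introduction

The estimator of Nadaraya (1964) and Watson (1964) can be guided by a parametric model in order to lower its bias; see Glad (1998) and Fan et al. (2009). For count covariates, this was done with discrete associated kernels by Senga Kiessé and Rivoire (2011) and Abdous et al. (2012). Djerroud et al. (2020) considered multivariate additive and multiplicative versions. They stated bias, variance and normality results for the correction terms, and based model diagnostics on them.

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb N^d\times\mathbb R$. The covariate has probability mass function (pmf) $f$ and support $\mathbb T=\{f>0\}$. Put $m(x)=\mathbb E(Y\mid X=x)$ and $\varepsilon=Y-m(X)$, and suppose that $\sigma^2(x)=\mathbb E(\varepsilon^2\mid X=x)$ is finite. Given a start $r_0$, the regression function is written as
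$$m=r_0+\delta\qquad\text{or}\qquad m=r_0\,\omega ,$$
and the correction $\delta$ or $\omega$ is estimated by kernel smoothing.

The theory of Djerroud et al. (2020) concerns deterministic bandwidths, while their numerical work, like that of Somé and Kokonendji (2016), uses least squares cross-validation (LSCV). The closest result for LSCV that we know is due to Ouyang et al. (2009), who treat the unguided estimator on a finite support. When all covariates are relevant, their bandwidths are $O_p(1/n)$ and the estimator is root-$n$ normal. Racine and Li (2004) and Hall et al. (2007) treat mixtures of continuous and categorical covariates. Counts, however, often have an unbounded support. Sparsely occupied cells are then present at every sample size, and they pull the bandwidth upwards. An influence of tails on cross-validation is known in other problems, such as likelihood cross-validation for densities (Hall, 1987).

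This work determines when normality survives that pull, for kernels with a bounded window and a correction that varies along every coordinate. Theorem 1 corrects the variance and the normalisation in Djerroud et al. (2020), and allows an estimated start and a data-driven bandwidth. Theorem 2, the main result, bounds the LSCV bandwidth for an arbitrary design under a growth condition. It gives a sufficient condition for normality, which cannot be weakened at any design when $d=1$ and the kernel is triangular with arm one. Theorem 3 gives, for that kernel and regular models, the exact order of the bandwidth and a necessary and sufficient condition in every dimension, with bounded bandwidth ratios if $d\ge3$. To our knowledge Theorems 2 and 3 are new even for the unguided estimator.

Section 2 describes the kernels. Section 3 contains the estimators, the theorems and the diagnostics. Section 4 applies the results to particular count distributions, and Section 5 concludes. Proofs are in the Appendix.

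## 2 Discrete product kernels

Throughout, $|\cdot|$ is the maximum norm. Fix integer arms $a_1,\dots,a_d\ge1$. Two distinct points of $\mathbb T$ are *neighbours*, written $y\sim x$, if $|y_j-x_j|\le a_j$ for all $j$. We write $y\sim_jx$ if, in addition, they differ in coordinate $j$ only.

The estimators depend on an associated kernel $K_{x,h}$ only through $w_h(x,y)=K_{x,h}(y)/K_{x,h}(x)$. We always assume that, for $h\in(0,1]^d$,
$$w_h(x,y)=\prod_{j:\,y_j\ne x_j}h_j\,c_j(h_j,|y_j-x_j|)\qquad(y\sim x),$$
and that $w_h(x,y)=0$ for all other $y\neq x$ in $\mathbb T$. Each $c_j(\cdot,k)$ is positive and continuously differentiable on $[0,1]$. The kernel is called *simple* if all $c_j$ equal $1$.

**Example 1.** The kernel of Aitchison and Aitken (1976), with $a_j+1$ categories and parameter $\lambda_j\le a_j/(a_j+1)$, is simple. Take $h_j=\lambda_j/\{a_j(1-\lambda_j)\}$.

**Example 2.** The triangular kernel of Kokonendji et al. (2007) is proportional to $(a+1)^\lambda-|y-x|^\lambda$ on $|y-x|\le a$. Put $h=1-\{a/(a+1)\}^\lambda$. The weight at distance $k$ is $1-(1-h)^p$, where $p=\log\{(a+1)/k\}/\log\{(a+1)/a\}\ge1$. So products of triangular kernels satisfy our assumption. They are simple when the arms equal one, which is the choice in all the numerical work of Djerroud et al. (2020).

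## 3 Semiparametric kernel regression with data-driven bandwidths

### 3.1 Additive and multiplicative estimators

Let $\hat r=r(\cdot,\hat\beta)$ be the fitted start. Put $\hat q(x,y)=1$ in the additive case and $\hat q(x,y)=\hat r(x)/\hat r(y)$ in the multiplicative case. Both estimators can be written as
$$\hat m_h(x)=\hat r(x)+\frac{\sum_iw_h(x,X_i)\,\hat q(x,X_i)\{Y_i-\hat r(X_i)\}}{\sum_iw_h(x,X_i)}.\tag{1}$$
The estimated corrections are $\hat\delta=\hat m_h-\hat r$ and $\hat\omega=\hat m_h/\hat r$. A constant start gives the Nadaraya–Watson estimator. Let $g$ stand for $\delta$ or $\omega$, according to the case. We use the following conditions.

**(C1)** $\hat r(x)\to r_0(x)$ in probability for every $x\in\mathbb T$. In the multiplicative case, $\hat r$ and $r_0$ do not vanish on $\mathbb T$.

**(C2)** $\sum_x\sum_{y\sim x}f(x)f(y)|g(y)-g(x)|<\infty$, and for each $j$ there are $x\sim_jy$ with $g(x)\ne g(y)$.

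Define
$$\hat\Delta(x,y)=\hat r(x)+\hat q(x,y)\{m(y)-\hat r(y)\}-m(x).$$
Under (C1) its limit $\Delta(x,y)$ is $\delta(y)-\delta(x)$ or $r_0(x)\{\omega(y)-\omega(x)\}$. Let $b(x)\in\mathbb R^d$ have coordinates
$$b_j(x)=\frac1{f(x)}\sum_{y\sim_jx}c_j(0,|y_j-x_j|)\,f(y)\,\Delta(x,y).$$
For a bandwidth $\hat h$, the property of interest is
$$\sqrt n\,\{\hat m_{\hat h}(x)-m(x)\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2(x)}{f(x)}\Big)\quad\text{for every }x\in\mathbb T.\tag{AN}$$
With a fixed start, (AN) is the asymptotic normality of $\hat\delta-\delta$, or of $r_0(\hat\omega-\omega)$.

**Theorem 1.** *Assume (C1), and let $\hat h$ be any data-driven bandwidth tending to $0$ in probability. For every $x\in\mathbb T$,*
$$\hat m_{\hat h}(x)-m(x)=\frac1{nf(x)}\sum_{i=1}^n\mathbb I_{\{X_i=x\}}\varepsilon_i+b(x)^\top\hat h+o_p(n^{-1/2}+|\hat h|).\tag{2}$$
*Hence (AN) holds if $\sqrt n\,\hat h\to0$ in probability. Under (C2), this condition is also necessary.*

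**Remark 1.** The asymptotic bias is $b(x)^\top h$ and the asymptotic variance is $\sigma^2(x)/\{nf(x)\}$. For deterministic bandwidths this is the familiar behaviour at an atom of the design; see Bierens (1983) and, for general designs, Schafgans and Zinde-Walsh (2026). It differs from the statements of Djerroud et al. (2020). The variance in their Theorem 1 is positive when $Y\equiv r_0\equiv1$, although the estimator is then constant. Their Theorems 2 and 3 use the normalisation $\sqrt n/\prod_jh_j$. By (2) with $h_j=1/n$, the error so normalised is not bounded in probability when $\sigma(x)>0$.

### 3.2 Cross-validated bandwidths

Let $\hat m_{h,-i}$ be (1) with observation $i$ removed from both sums, the start being unchanged. Put
$$\mathrm{LSCV}(h)=\frac1n\sum_{i}\{Y_i-\hat m_{h,-i}(X_i)\}^2 .$$
Terms with a zero denominator are omitted; which terms these are does not depend on $h$. No other trimming is used.

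For a fixed $\eta\in[0,1]$, the search set is $\mathcal H=\{h\in(0,1]^d:\min_jh_j\ge\eta|h|\}$. Thus $\eta=0$ imposes no restriction, and $\eta=1$ gives a common bandwidth. As the infimum need not be attained, $\hat h$ now denotes any measurable point of $\mathcal H$ with $\mathrm{LSCV}(\hat h)\le\inf_{\mathcal H}\mathrm{LSCV}+n^{-3}$.

The growth of the model is measured by a fixed function $\tau\ge1$ on $\mathbb T$.

**(C3)** $\displaystyle\Lambda_n=\sup_{x\sim y}\frac{\sigma^2(x)+\hat q(x,y)^2\sigma^2(y)+\hat\Delta(x,y)^2}{\tau(x)}=O_p(1)$.

For the additive estimator with a fixed start, (C3) with $\tau\equiv1$ asks that the variances and the increments of $\delta$ be bounded. The design enters through
$$\rho(x)=\frac1{f(x)}\sum_{y\sim x}f(y),\qquad\kappa_n=\sum_{x\in\mathbb T}\tau(x)\rho(x)\min\{1,nf(x)\}^2 .$$

**Theorem 2.**

*(a) Under (C1)–(C3),*
$$|\hat h|=O_p\big\{(\kappa_n/n)^{1/(2-\gamma)}\big\},$$
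*and (AN) holds if $\kappa_n=o(n^{\gamma/2})$. Here $\gamma=1$ if $d\le2$, if $\eta>0$, or if $\mathbb T$ is finite. Otherwise $\gamma\in(0,1]$ is a constant depending only on $d$.*

*(b) Let $d=1$ and $\tau\equiv1$, and let the kernel be simple. Let $f$ be any pmf whose support contains two neighbours. Then (AN) holds for all conditional laws of $Y$ and all starts satisfying (C1)–(C3) if and only if $\kappa_n=o(\sqrt n)$. If this condition fails, there is a counterexample with bounded $m$ and Gaussian errors whose variances lie in $(0,1]$.*

*(c) Let $d=3$ and $\eta=0$, and take the triangular kernel with arm one. There is a noise-free model satisfying (C1)–(C3) with $\tau\equiv1$ for which $\kappa_n=O(n^{1/4})$ and (AN) fails.*

On a finite support $\kappa_n$ is bounded, and (a) gives the rate $1/n$ found by Ouyang et al. (2009). Part (c) shows that $\gamma=1$ is false in general without a bound on the bandwidth ratios.

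For regular designs the threshold applies to each individual model. We need two more conditions.

**(C4)** $\mathbb T$ is infinite and is a product of intervals of $\mathbb N$, each with at least two points. Moreover $\sup_{x\sim y}f(y)/f(x)<\infty$, $\inf_x\sigma^2(x)>0$ and $\sup_x\mathbb E(\varepsilon^4\mid X=x)<\infty$.

**(C5)** $\sup_{x\sim y}\{|\hat\Delta(x,y)|+|\hat q(x,y)-1|\}/\zeta(x)=O_p(1)$ for some positive function $\zeta$ tending to $0$ at infinity.

For the additive estimator with a fixed start, (C5) says that the increments of $\delta$ vanish at infinity. Let $N_x$ be the number of $X_i$ equal to $x$, and put
$$\mu_n=\sum_x\Pr(N_x\ge3),\qquad\nu_n=\#\{x:f(x)\ge1/n\}.$$
These are classical occupancy quantities (Karlin, 1967; Gnedin et al., 2007). We write $U_n\asymp_pu_n$ if $U_n/u_n$ and $u_n/U_n$ are both $O_p(1)$.

**Theorem 3.** *Let the kernel be simple, and let $d\le2$ or $\eta>0$. Assume (C1)–(C4) with $\tau\equiv1$, and also (C5) if $d\ge2$.*

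*(a) $|\hat h|\asymp_p\mu_n/n$.*

*(b) (AN) holds if and only if $\nu_n=o(\sqrt n)$. If $\mu_n/\sqrt n\to\infty$, there is a finite set $F$ with $\max_{x\in F}|\hat m_{\hat h}(x)-m(x)|\asymp_p\mu_n/n$.*

*(c) If $d=1$, then $\hat h=\{1+o_p(1)\}\bar V_n/(nQ)$, where*
$$Q=\sum_xf(x)b(x)^2,\qquad\bar V_n=\sum_x\sigma^2(x)\rho(x)\,\mathbb E\Big\{\frac{N_x(N_x-1)}{(N_x-2)^2};\,N_x\ge3\Big\}.$$

**Remark 2.** In case (c) the bias term of (2) is asymptotically $\bar V_nb(x)/(nQ)$. Take the additive estimator and move a fixed start towards $m$, so that $\delta$ becomes $\lambda\delta$ for a fixed $\lambda\in(0,1)$. Then $\bar V_n$ is unchanged and the bias term is multiplied by $1/\lambda$. The better start lowers the bias at a given bandwidth, but raises it at the cross-validated one.

### 3.3 Model diagnostics

A diagnostic must remain valid when the start is correct, a case that (C2) excludes. It should also not depend on the tail of $f$. Capping the bandwidth achieves both. Put $\tilde h=\hat h\min\{1,n^{-2/3}/|\hat h|\}$. By Theorem 1, $\hat m_{\tilde h}$ satisfies (AN) for every design, under (C1) alone.

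Let $s_x^2$ be the unbiased sample variance of the responses observed at $x$, and suppose that $\sigma(x)>0$. With a fixed start,
$$Z(x)=\sqrt{N_x}\,\{\hat m_{\tilde h}(x)-r_0(x)\}/s_x$$
is asymptotically $\mathcal N(0,1)$ if $m(x)=r_0(x)$, and diverges otherwise.

For an estimated start, suppose that $\hat\beta-\beta_0=n^{-1}\sum_i\psi(X_i,Y_i)+o_p(n^{-1/2})$, with $\psi$ centred and square integrable. Suppose also that $r(x,\cdot)$ is differentiable at $\beta_0$ and that $r_0=r(\cdot,\beta_0)$. By (2) and the delta method, $\sqrt n\{\hat\delta(x)-\delta(x)\}$ computed with $\tilde h$ is asymptotically centred normal, with variance
$$\operatorname{Var}\big\{\mathbb I_{\{X=x\}}\varepsilon/f(x)-\nabla_\beta r(x,\beta_0)^\top\psi(X,Y)\big\}.$$

## 4 Illustrations

### 4.1 Light tails

Let the coordinates of $X$ be independent Poisson or negative binomial variables, and assume (C1)–(C3) with a polynomial $\tau$. In the Poisson case $\tau$ may grow exponentially, which covers log-linear means and variances. For every $\epsilon\in(0,1)$,
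$$\kappa_n\le n^\epsilon\sum_x\tau(x)\rho(x)f(x)^\epsilon=O(n^\epsilon).$$
By Theorem 2(a), (AN) holds in every dimension, even with $\eta=0$.

### 4.2 Polynomial tails

Work under the assumptions of Theorem 3. For every $R>0$ we have $\nu_n\le(R+1)^d+n\Pr(|X|>R)$. Taking $R^d=\epsilon\sqrt n$ with $\epsilon$ arbitrarily small shows that $\mathbb E|X|^d<\infty$ implies (AN).

If $f(x)\asymp(1+|x|)^{-d-\alpha}$ on $\mathbb N^d$, then $\mu_n\asymp\nu_n\asymp n^{d/(d+\alpha)}$. So (AN) holds exactly when $\alpha>d$. At $\alpha=d$ it fails, although all moments of order below $d$ are finite. For $\alpha<d$ the error in Theorem 3(b) has order $n^{-\alpha/(d+\alpha)}$, which is slower than that of the unsmoothed cell means.

### 4.3 The critical case

Under the assumptions of Theorem 3, let $d=1$, $a_1=1$, $f(x)=1/\{(x+1)(x+2)\}$ and $\sigma^2(x)=\sigma^2$. Then $\rho(x)\to2$ as $x\to\infty$. For $x=\lfloor s\sqrt n\rfloor$, the count $N_x$ is asymptotically Poisson with mean $s^{-2}$. Dominated convergence, with the bound $\Pr(N_x\ge3)\le\min\{1,nf(x)\}^3$, gives
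$$\frac{\bar V_n}{\sqrt n}\to2\sigma^2\sum_{k\ge3}\frac{k(k-1)}{(k-2)^2k!}\int_0^\infty e^{-s^{-2}}s^{-2k}\,ds=C_*\sigma^2,\qquad C_*=\sum_{j\ge1}\frac{\Gamma(j+3/2)}{j^2\,j!}\approx3.06 .$$
Therefore $\sqrt n\{\hat m_{\hat h}(x)-m(x)\}\xrightarrow{d}\mathcal N\big(C_*\sigma^2b(x)/Q,\ \sigma^2/f(x)\big)$.

## 5 Concluding remarks

With an unbounded count covariate, the cross-validated bandwidth is governed by the tail of the design. In the setting of Theorem 3, the centred normal approximation breaks down once the number of repeatedly observed values reaches order $\sqrt n$. A cap on the bandwidth restores it.

Our necessity results are limited to simple kernels, and to regular models when $d\ge2$. We have not found the best exponent $\gamma$ for unrestricted searches with $d\ge3$. Nor have we studied the uncapped bandwidth when the start is exactly correct.

## Appendix

### Notation and preliminary lemmas

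The letters $c$ and $C$ denote positive constants that do not depend on $n$, $x$ or $h$. Write $\mathbb E_X$ for expectation given $X_1,\dots,X_n$. Put
$$M_x=\sum_{y\sim x}N_y,\qquad M_{xj}=\sum_{y\sim_jx}N_y,\qquad\rho_j(x)=\sum_{y\sim_jx}\frac{f(y)}{f(x)},\qquad p_k(x)=\Pr(N_x\ge k).$$
For an occupied cell $x$, let $\bar Y_x$ and $\bar\varepsilon_x$ be the cell means. With $y$ ranging over the occupied neighbours of $x$, define
$$D_{xy}=\hat\Delta(x,y)+\hat q(x,y)\bar\varepsilon_y-\bar\varepsilon_x,\qquad W_x=\sum_yw_h(x,y)N_y,\qquad A_x=\sum_yw_h(x,y)N_yD_{xy}.$$
Then
$$\hat m_h(x)=\bar Y_x+A_x/(N_x+W_x).\tag{3}$$
Let $\xi_x=1+\sum_y\bar\varepsilon_y^2/\sigma^2(y)$, the sum running over $x$ and its occupied neighbours, with $0/0=0$. By the Cauchy–Schwarz inequality,
$$D_x^{*2}:=\max_yD_{xy}^2\le\Lambda_n\tau(x)\xi_x,\qquad\mathbb E_X\xi_x\le C.\tag{4}$$

We record three elementary facts. First, $p_2(x)\le\min\{1,nf(x)\}^2$, and $p_3(x)\asymp\min\{1,nf(x)\}^3$ for $n\ge3$. Second, $\sum_x\rho(x)f(x)\le C$, so $\kappa_n=o(n)$ by dominated convergence when $\tau\equiv1$. Third, for weights $\varrho\ge0$ and $k\in\{2,3\}$,
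$$\sum_x\varrho(x)\min\{1,nf(x)\}^k=o(\sqrt n)\iff\sum_{nf(x)\ge1}\varrho(x)=o(\sqrt n).\tag{5}$$
Indeed, the left sum is at least the right one, and at most $\sum_{l\ge0}2^{-k(l-1)}\sum_{2^lnf(x)\ge1}\varrho(x)$.

**Lemma 1.** *Put $\theta_x=W_x/(N_x-1+W_x)$. Up to a term free of $h$, $n\,\mathrm{LSCV}(h)$ equals $\mathcal C(h)=-G(h)+P(h)+S(h)$, where*
$$G=\sum_{N_x\ge2}s_x^2\,\frac{2N_x\theta_x-\theta_x^2}{N_x-1},\qquad P=\sum_{N_x\ge2}\frac{N_xA_x^2}{(N_x-1+W_x)^2},\qquad S=\sum_{N_x=1,\,M_x\ge1}\frac{A_x^2}{W_x^2}.$$

*Proof.* If $X_i=x$, then
$$Y_i-\hat m_{h,-i}(x)=\frac{(N_x+W_x)(Y_i-\bar Y_x)-A_x}{N_x-1+W_x}.$$
Square and sum over the cell; the cross term vanishes. For $N_x\ge2$, use $(N_x+W_x)/(N_x-1+W_x)=(N_x-\theta_x)/(N_x-1)$. ∎

**Lemma 2.** *Dropping the argument $x$, we have*
$$\mathbb E(M/N;N\ge1)\le2\rho p_2,\tag{6}$$
$$\mathbb E(M/N+M^2/N^2;N\ge2)+\mathbb E(M^2;N=1,M\ge2)\le C(\rho+\rho^2)p_3,\tag{7}$$
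$$\mathbb E(M^2/N;N\ge2)\le C(\rho+\rho^2)nf.\tag{8}$$
*For $I\subset\mathbb T$, let $V_{I,j}=\sum_{x\in I,\,N_x\ge2}s_x^2N_xM_{xj}/(N_x-1)^2$. If the conditional fourth moments of $\varepsilon$ are bounded, then*
$$\mathbb EV_{I,j}=\sum_{I}\sigma^2\rho_j\,\mathbb E\Big\{\frac{N(N-1)}{(N-2)^2};N\ge3\Big\}\asymp\sum_I\sigma^2\rho_jp_3,\qquad\operatorname{Var}V_{I,j}\le C\sum_I(\rho+\rho^2)p_3.\tag{9}$$

*Proof.* For $\varphi\ge0$ and $y\ne x$ we have the size-bias identities
$$\mathbb E\{N_y\varphi(N_x)\}=\frac{f(y)}{f(x)}\mathbb E\{N_x\varphi(N_x-1)\},\qquad\mathbb E\{M(M-1)\varphi(N)\}=\rho^2\,\mathbb E\{N(N-1)\varphi(N-2)\}.$$
Both sides of the first equal $nf(y)\mathbb E\varphi(N')$, with $N'$ binomial $(n-1,f(x))$. The second follows in the same way by fixing two observations. They give (6)–(8) and the mean in (9), on writing $M^2=M(M-1)+M$, or $M^2\le2M(M-1)$ when $M\ge2$.

Given the design, the $s_x^2$ are independent and have bounded variances. So the conditional variance of $V_{I,j}$ is at most $CT_I$, where $T_I=\sum_{x\in I,N_x\ge2}M_x^2/N_x^2$.

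Deleting one observation located at $z$ changes $\mathbb E_XV_{I,j}$ by at most
$$C\,\mathbb I_{\{z\in I,\,N_z\ge2\}}\frac{M_z}{N_z^2}+C\sum_{x\in I,\ x\sim z,\ N_x\ge2}\frac1{N_x}.$$
The squares of these changes, summed over the observations, are at most $CT_I$. The inequality of Efron and Stein (1981) states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on observation $i$. Hence $\operatorname{Var}(\mathbb E_XV_{I,j})\le C\,\mathbb ET_I$, and (7) completes the proof. ∎

**Lemma 3.** *Under (C1) and (C2) there are a finite set $F\subset\mathbb T$ and $c>0$ such that $\max_{x\in F}|b(x)^\top h|\ge c|h|$ for all $h\in[0,\infty)^d$. Moreover, with probability tending to one, $P(h)\ge cn|h|^2$ for all $h\in(0,1]^d$.*

*Proof.* Let $U=\{u\in[0,1]^d:|u|=1\}$. The function $v_{t,u}(x,y)=t^{-1}w_{tu}(x,y)$, for $y\sim x$, extends continuously to $(t,u)\in[0,1]\times U$. It is bounded, nonnegative and symmetric in $(x,y)$. It is positive if $y\sim_jx$ and $u_j=1$. Put
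$$\alpha_x(t,u)=\sum_{y\sim x}v_{t,u}(x,y)f(y)\Delta(x,y),$$
so that $\alpha_x(0,u)=f(x)b(x)^\top u$.

Suppose that, at some $(t,u)$, $\alpha_x(t,u)=0$ for all $x$. Then $\sum_yv_{t,u}(x,y)f(y)\{g(y)-g(x)\}=0$ for all $x$. Multiply by $f(x)\arctan g(x)$ and sum over $x$. The double sum converges absolutely by (C2), and symmetrising gives
$$\sum_x\sum_{y\sim x}v_{t,u}(x,y)f(x)f(y)\{g(y)-g(x)\}\{\arctan g(y)-\arctan g(x)\}=0 .$$
All terms are nonnegative, and by (C2) one is positive. This is a contradiction.

By compactness, there is a finite $F$ with $\max_{x\in F}|\alpha_x|\ge c$ on $[0,1]\times U$. Taking $t=0$ gives the first claim. For fixed $x\sim y$ we have $N_y/n\to f(y)$ and $D_{xy}\to\Delta(x,y)$ in probability. Hence, uniformly in $(t,u)$,
$$A_x(tu)=nt\{\alpha_x(t,u)+o_p(1)\}.\tag{10}$$
Since $N_x+W_x\le Cn$, the terms of $P$ with $x\in F$ give the second claim. ∎

The term $S$ need not have a limit at $h=0$. The next lemma gives a path to the origin along which it changes little.

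**Lemma 4.** *Let $\gamma=1$ if $d\le2$ or $\eta>0$, and otherwise let $\gamma\in(0,1]$ be a suitable constant depending only on $d$. For each $h\in\mathcal H$ there is a path $h(s)\in\mathcal H$, $0<s\le1$, with $h(1)=h$ and $h(s)\to0$ as $s\to0$, such that*
$$|S(h(s))-S(h)|\le C|h|^\gamma\sum_{N_x=1}M_xD_x^{*2}.$$

*Proof.* Write $h^\epsilon=\prod_jh_j^{\epsilon_j}$. We first find a vector $v$ of positive integers, bounded independently of $h$, such that for all nonzero $e,e'\in\{0,1\}^d$,
$$(e-e')^\top v>0\ \Longrightarrow\ h^{e-e'}\le C|h|^\gamma.\tag{11}$$
If $\eta>0$, take $v=(1,\dots,1)$ and use $h_j\asymp|h|$. The same $v$ works if $d\le2$, since the only possible case is $h^{e-e'}=h_j$.

Otherwise, consider the hyperplanes $\epsilon^\top\ell=0$ with $\epsilon\in\{-1,0,1\}^d\setminus\{0\}$. They cut $[0,\infty)^d$ into finitely many closed cones of full dimension. Each cone is generated by finitely many vectors $v^{(i)}\in\mathbb N^d$. Let $K$ be the largest value of $|\sum_iv^{(i)}|$ over the cones.

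In a cone containing $\ell=(-\log h_j)_j$, write $\ell=\sum_it_iv^{(i)}$ with $t_i\ge0$. Put $\ell_*=\min_j\ell_j=-\log|h|$, and let $v$ be the sum of those $v^{(i)}$ for which $t_i\ge\ell_*/K$. Every $v_j$ is positive, for otherwise $\ell_j<\ell_*$. If $\epsilon^\top v>0$, then $\epsilon^\top v^{(i)}\ge1$ for some retained generator. Also $\epsilon^\top v^{(i)}\ge0$ for all generators, because the sign is constant on the cone. Thus $\epsilon^\top\ell\ge\ell_*/K$, which is (11) with $\gamma=1/K$.

Now set $h_j(s)=h_js^{v_j}$. Fix $x$ with $N_x=1$ and $M_x\ge1$. For an occupied neighbour $y$, let $e(y)\in\{0,1\}^d$ mark the coordinates in which it differs from $x$. Put $\pi_y=w_{h(s)}(x,y)N_y/W_x$. Since $s\,\partial_s\log w_{h(s)}(x,y)=e(y)^\top v+O(s|h|)$,
$$s\,\partial_s\pi_y=\sum_z\pi_y\pi_z\big[\{e(y)-e(z)\}^\top v+O(s|h|)\big].$$
If $\{e(y)-e(z)\}^\top v>0$, then (11) gives $\pi_y\pi_z\le\pi_y/\pi_z\le CM_x|h|^\gamma s$. The negative case is symmetric. Hence $|\partial_s\pi_y|\le CM_x|h|^\gamma$. As $A_x/W_x=\sum_y\pi_yD_{xy}$, integration in $s$ gives the result. ∎

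### Proof of Theorem 1

By (3) and (10),
$$\hat m_{\hat h}(x)=m(x)+\bar\varepsilon_x+b(x)^\top\hat h+o_p(|\hat h|).$$
The expansion (10) uses only (C1). Since $N_x/n\to f(x)$, this is (2). The central limit theorem then gives the sufficiency.

Conversely, assume (C2) and (AN). By (2) and Lemma 3, $c\sqrt n|\hat h|\le O_p(1)+o_p(\sqrt n|\hat h|)$. So $\sqrt n\,\hat h$ is tight. Let $((Z_x)_{x\in F},\chi)$ be a limit in law of $((\sqrt n\,\bar\varepsilon_x)_{x\in F},\sqrt n\,\hat h)$ along a subsequence.

Both $Z_x$ and $Z_x+b(x)^\top\chi$ are centred normal, so $b(x)^\top\chi$ is integrable with mean zero. As $\chi$ has nonnegative coordinates, Lemma 3 shows that $\chi$ is integrable. Applied to $\mathbb E\chi$, the same lemma gives $\mathbb E\chi=0$. Hence $\chi=0$ almost surely. ∎

### Proof of Theorem 2

*Part (a).* Compare $\hat h$ with the points of its path in Lemma 4, and let $s\to0$. Along the path $G$ and $P$ tend to $0$, so
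$$P(\hat h)\le G(\hat h)+C|\hat h|^\gamma\sum_{N_x=1}M_xD_x^{*2}+n^{-2}.$$
We also have $G(h)\le C|h|\sum_{N_x\ge2}s_x^2M_x/N_x$. By (C3), $\sigma^2(x)\le C\tau(x)$ whenever $x$ has a neighbour. Therefore (4), (6) and Markov's inequality show that both sums are $O_p(\kappa_n)$. With Lemma 3, and with probability tending to one,
$$cn|\hat h|^2\le|\hat h|^\gamma O_p(\kappa_n)+n^{-2}.$$
Since $\kappa_n\ge\kappa_1>0$, the stated bound follows.

If $\mathbb T$ is finite, then $S\equiv0$ with probability tending to one. The same argument then applies with the path $s\hat h$ and $\gamma=1$. Finally, $\kappa_n=o(n^{\gamma/2})$ gives $\sqrt n\,\hat h\to0$ in probability, and Theorem 1 gives (AN).

*Part (b).* Sufficiency follows from (a). Suppose that $\kappa_n$ is not $o(\sqrt n)$. By (5), there is $\epsilon>0$ with $\limsup_nn^{-1/2}\sum_{nf(x)\ge1}\rho(x)>\epsilon$. Removing finitely many points does not change this.

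We choose disjoint finite sets $I_k$ and integers $3=n_0<n_1<\cdots$ such that
$$n_kf\ge1\text{ on }I_k,\qquad\epsilon\sqrt{n_k/2}\le\sum_{I_k}\rho\le\epsilon\sqrt{n_k},\qquad\sum_{l<k}\sum_{I_l}\rho^2\le n_k,\qquad\sum_{I_k}f\le2^{-k}n_{k-1}^{-2}.$$
At step $k$, remove a finite set that contains the earlier $I_l$ and leaves mass at most $2^{-k}n_{k-1}^{-2}$. Choose $n'$ so large that $n'>n_{k-1}$ and $n'\ge\sum_{l<k}\sum_{I_l}\rho^2$, and such that the remaining points with $n'f\ge1$ have $\rho$-sum at least $\epsilon\sqrt{n'}$. Let $I_k$ consist of these points, and put $n_k=\lceil(\epsilon^{-1}\sum_{I_k}\rho)^2\rceil\ge n'$.

Take $\hat r=r_0=1$ and $m=1+\mathbb I_{\{x_0\}}$, where $x_0$ has a neighbour. The two estimators then coincide. Let the errors be Gaussian, with $\sigma^2=1$ on $\bigcup_kI_k$ and $\sigma^2=1/(1+\rho^2)$ elsewhere. Conditions (C1)–(C3) hold, and $\hat h\to0$ in probability by (a).

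From now on $n=n_k$. Since $\rho f\le1$, we have $\rho^2p_3\le n^3f$. Splitting $\mathbb T$ into the earlier sets, $I_k$, the later sets and the rest gives
$$\sum_x\sigma^2\rho^2p_3\le n+\epsilon^2n+n+n .\tag{12}$$

Here $W_x=hM_x$, and $\bar D_x=A_x/W_x$ is free of $h$. So $S$ is constant, and $P(h)\le h^2\Xi_1$ with $\Xi_1=4\sum_{N_x\ge2}M_x^2\bar D_x^2/N_x$. Moreover,
$$\mathbb E_X\bar D_x^2\le\mathbb I_{\{x=x_0\text{ or }x\sim x_0\}}+\sigma^2(x)/N_x+1/M_x .$$
By (6)–(8), (12) and $\sum_x\rho p_2\le Cn$, we get $\mathbb E\Xi_1\le Cn$.

Put $R_x=M_x/(N_x-1)$, so that $hR_x-h^2R_x^2\le\theta_x(h)\le hR_x$. Each term of $G$ increases with $\theta_x$, at a rate of at least $2s_x^2$. Hence
$$G(t)-G(t/2)\ge\tfrac12tV_{I_k,1}-t^2\Xi_2,\qquad\Xi_2=2\sum_{x\in I_k,\,N_x\ge2}s_x^2R_x^2,$$
and $\mathbb E\Xi_2\le Cn$ by (7). Thus, for all $h\le t/2$,
$$\mathcal C(h)-\mathcal C(t)\ge\tfrac12tV_{I_k,1}-t^2(\Xi_1+\Xi_2).$$

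By (9), $\mathbb EV_{I_k,1}\asymp\sqrt n$ and $\mathbb EV_{I_k,1}^2\le Cn$. The Paley–Zygmund and Markov inequalities give positive constants $c_1,c_2,C_1$ such that, with probability at least $c_2$, both $V_{I_k,1}\ge c_1\sqrt n$ and $\Xi_1+\Xi_2\le C_1n$.

Take $t=c_1/(4C_1\sqrt n)$. On this event the last display is at least $c_1^2/(16C_1)$, which exceeds $n^{-2}$ for large $k$. Hence $\Pr(\hat h>t/2)\ge c_2$ along $(n_k)$, and (AN) fails by Theorem 1.

*Part (c).* Let $L\ge5$ be an integer and $n_k=L^{4^k}$. For each $k\ge1$, place two triples $\{x,y,z\}$ in $\mathbb N^3$:

- in the first, $y-x=(1,1,0)$ and $z-x=(0,0,1)$;
- in the second, $y-x=(0,0,1)$ and $z-x=(1,0,0)$.

In both, put $f(x)=f(z)=1/n_k$ and $f(y)=Ln_k^{-3/4}$. The total mass of the triples is below $1/2$. Spread the rest uniformly on $\{0,1\}^3$. Keep the triples at distance at least two from each other and from this cube.

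Let $\hat r=r_0=1$ and $Y=m(X)$, where $m=2$ at the origin and at the points $z$, and $m=1$ elsewhere. Conditions (C1)–(C3) hold. We have $\rho(x),\rho(z)\le2Ln_k^{1/4}$ and $\rho(y)\le2n_k^{-1/4}$. Hence $\kappa_n=O(n^{1/4})$, and $\hat h\to0$ in probability by (a). Also $\sum f(\rho+\rho^2)$ is bounded independently of $L$.

Take $n=n_k$. Consider the event on which:

- the later triples are empty;
- every point of the cube and of the earlier triples occurs at least twice;
- both triples of index $k$ have $N_x=1$, $N_z=2$ and $N_y/(Ln^{1/4})\in[1/2,2]$.

Its probability tends to $e^{-4}/4$. On it $G=0$ and
$$S(h)=(1+R_1)^{-2}+(1+R_2)^{-2},\qquad R_1=\frac{N_y}2\,\frac{h_1h_2}{h_3},\qquad R_2=\frac{N_{y'}}2\,\frac{h_3}{h_1},$$
where $y$ and $y'$ belong to the first and second triple.

Since $R_1R_2\le L^2\sqrt n\,h_2$, we have $\mathcal C(h)\ge16/25$ whenever $L^2\sqrt n\,h_2\le1/16$. Now take $h^*=(t,t,t^{3/2})$ with $t=144L^{-2}n^{-1/2}$. There $R_1,R_2\ge3$, so $S(h^*)\le1/8$. By (8), $\mathbb EP(h^*)\le CL^{-4}$, with $C$ independent of $L$.

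Fix $L$ so large that $\Pr\{P(h^*)>1/4\}\le e^{-4}/8$. Then, with probability at least $e^{-4}/8-o(1)$, the event above occurs and $\mathcal C(h^*)\le3/8$. This forces $\sqrt n\,\hat h_2>1/(16L^2)$. By Theorem 1, (AN) fails. ∎

### Proof of Theorem 3

By (C4), $c\le\rho_j\le\rho\le C$. Also $\mu_n\to\infty$ and $\mu_n=o(n)$. Put $V=(V_{\mathbb T,j})_{j\le d}$. By (9),
$$V_{\mathbb T,j}=\mathbb EV_{\mathbb T,j}+O_p(\sqrt{\mu_n}),\qquad\mathbb EV_{\mathbb T,j}\asymp\mu_n.\tag{13}$$
By (C1) and (C3), $\Delta$ is bounded. So the matrix $Q=\sum_xf(x)b(x)b(x)^\top$ is finite. By Lemma 3, $u^\top Qu\ge c$ on $U$.

Theorem 2(a) allows us to choose $t_n\to0$ with $\Pr(|\hat h|\le t_n)\to1$ and $nt_n/\mu_n\to\infty$. The expansions below are uniform over $0<t\le t_n$ and $u\in\mathcal H\cap U$.

*Expansion of $G$.* We have $W_x=t\sum_ju_jM_{xj}+O(t^2M_x)$ and $\theta_x=W_x/(N_x-1)+O(W_x^2/N_x^2)$. By (7),
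$$G(tu)=2t\,u^\top V+t^2O_p(\mu_n).$$

*Expansion of $P$.* By (10), the term of a fixed cell $x$ is $nt^2\{f(x)(b(x)^\top u)^2+o_p(1)\}$. By (4), the cells outside a finite set $F'$ contribute at most
$$4t^2\Lambda_n\sum_{x\notin F',\,N_x\ge2}\xi_xM_x^2/N_x .$$
By (8), this sum has expectation at most $Cn\Pr(X\notin F')$. Letting $F'$ increase to $\mathbb T$ gives
$$P(tu)=nt^2\{u^\top Qu+o_p(1)\}.$$

*Expansion of $S$.* Only the cells in $\mathcal S=\{x:N_x=1,M_x\ge2\}$ have terms that depend on $h$. Fix such a cell. Call *layer* $l$ the set of its occupied neighbours that differ from it in exactly $l$ coordinates. Let $B_l$ be the sum of the weights $u^{e(y)}N_y$ over layer $l$, and let $\bar D_l$ be the corresponding weighted mean of the $D_{xy}$. Set $\bar D_l=0$ if the layer is empty.

Let $k$ be the first nonempty layer. Because $d\le2$ or $\eta>0$, we have $B_l/B_k\le CM_x$ for $l>k$. Therefore
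$$\frac{A_x}{W_x}-\bar D_k=\frac{\sum_{l>k}t^{l-k}(B_l/B_k)(\bar D_l-\bar D_k)}{1+\sum_{l>k}t^{l-k}B_l/B_k}=t\,\frac{B_{k+1}}{B_k}(\bar D_{k+1}-\bar D_k)+O(t^2M_x^2D_x^*),$$
and the left side is also $O(tM_xD_x^*)$. Squaring, and using (4) and (7), we obtain
$$S(tu)=S_0(u)-2tT(u)+t^2O_p(\mu_n),\qquad T(u)=\sum_{x\in\mathcal S}\frac{B_{k+1}}{B_k}\bar D_k(\bar D_k-\bar D_{k+1}).$$
Here $S_0(u)$ is free of $t$, and $\sup_u|T(u)|=O_p(\mu_n)$. If $d=1$, then $T=0$.

*A lower bound for $T$ when $d\ge2$.* Replace each $D_{xy}$ by $\bar\varepsilon_y-\bar\varepsilon_x$. By (C5), this changes $T$ by at most $O_p(1)\sum_{\mathcal S}\zeta(x)M_x\xi_x$. By (7), this sum has expectation at most $C\sum_x\zeta p_3$. That is $o(\mu_n)$, since $\zeta\to0$ and $\mu_n\to\infty$.

Write $\tilde\varepsilon_l$ for the weighted mean of the $\bar\varepsilon_y$ over layer $l$. The summand of $T$ becomes
$$\frac{B_{k+1}}{B_k}\big(\tilde\varepsilon_k^2-\bar\varepsilon_x\tilde\varepsilon_k-\tilde\varepsilon_k\tilde\varepsilon_{k+1}+\bar\varepsilon_x\tilde\varepsilon_{k+1}\big).$$
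The first term is nonnegative. The others form a linear combination of products $\bar\varepsilon_{x+z}\bar\varepsilon_{x+z'}$ with offsets $z\ne z'$. Its coefficients are $O(M_x)$, and they depend only on $u$ and on the pattern of counts in the window around $x$.

Fix $L$. By (7), the contribution of these products from cells with $M_x>L$ has a supremum over $u$ whose expectation is at most $C\mu_n/L$. The cells with $M_x\le L$ show only finitely many patterns. Fix one pattern and one pair $z\ne z'$. Different cells $x$ give different unordered pairs $\{x+z,x+z'\}$. So, given the design, the products are centred and uncorrelated, with bounded variances. Since $\mathbb E\#\mathcal S\le C\mu_n$ by (7), their sum over the cells with that pattern is $O_p(\sqrt{\mu_n})$, and it does not involve $u$. Letting first $n$ and then $L$ tend to infinity gives
$$\inf_uT(u)\ge-o_p(\mu_n).$$

*Conclusion.* Put $\mathcal V(u)=u^\top V+T(u)$. By (13) and the bounds on $T$, both $\inf_u\mathcal V(u)$ and $\sup_u\mathcal V(u)$ are $\asymp_p\mu_n$, and they are positive with probability tending to one. The three expansions give
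$$\mathcal C(tu)=S_0(u)-2t\,\mathcal V(u)+nt^2\{u^\top Qu+o_p(1)\}.$$
Write $\hat h=\hat t\hat u$ with $\hat t=|\hat h|$, and set $t^*=\mathcal V(\hat u)/(n\,\hat u^\top Q\hat u)$. With probability tending to one, both $\hat t$ and $t^*$ lie in $(0,t_n]$. The inequality $\mathcal C(\hat t\hat u)\le\mathcal C(t^*\hat u)+n^{-2}$ then yields
$$\hat u^\top Q\hat u\,(\hat t-t^*)^2\le o_p(1)(\hat t^2+t^{*2})+n^{-3}.$$
Since $t^*\asymp_p\mu_n/n$, we conclude that $\hat t/t^*\to1$ in probability. This proves (a), and with (13) it proves (c).

By (a) and Theorem 1, (AN) is equivalent to $\mu_n=o(\sqrt n)$. By (5), this is equivalent to $\nu_n=o(\sqrt n)$. The last assertion of (b) follows from (a), (2) and Lemma 3. ∎
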